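# Performance Limits of Stochastic Sub-Gradient Tracking: A Logarithm That No Smoothing Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-gradient learners use a constant step-size so that they can follow a moving minimizer. They smooth their iterates so that the excess risk is small at every instant, and not only at the best one. We ask whether both goals can be met at once. We work under the affine-Lipschitz conditions of Ying and Sayed, with sub-gradient jumps of size $d$ and noise variance $\sigma^2$, and let the minimizer take zero-mean steps of variance at most $\nu^2$. Put $\Gamma^2=\sigma^2+d^2/2$. As $\nu\to0$, the minimax excess risk at the best instants is asymptotic to $\Gamma\nu$, while the smallest level that can be guaranteed at all late instants is asymptotic to $\frac12\Gamma\nu\ln(1/\nu)$. The lower bounds apply to every learner, even one that knows the shape of the risk. The unsmoothed sub-gradient iterate attains both limits, constants included. Exponential smoothing with the windows prescribed by the stationary theory achieves only the order $\nu^{2/3}$.

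**Index Terms:** Sub-gradient, affine-Lipschitz, tracking, random walk, exponential smoothing, minimax lower bound.

## I. Introduction

A sub-gradient step need not reduce a non-differentiable risk, so the learning curve of a constant step-size implementation may rise and fall forever. The basic analysis controls only the low points of this curve, through the best *pocket* iterate. Ying and Sayed [1] showed that, for strongly convex risks with affine-Lipschitz sub-gradients, an exponentially weighted average of the iterates meets the pocket bound at all late instants. In a stationary environment, the peaks of the learning curve can therefore be removed at no cost.

### A. The Significance of Tracking

A main reason given in [1] for keeping the step-size constant is that the minimizer may drift, although the analysis there is for a fixed minimizer. Smoothing and tracking work against each other, because an average lags behind a moving target. Near the minimizer of a smooth risk, a lag is a second-order effect. At a kink it is a first-order effect.

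This raises the question studied here. *When the minimizer drifts, can the peaks still be brought down to the pocket level, by exponential smoothing or by any other means?* We show that they cannot, and we determine the size of the gap.

### B. Contributions and Relation to Prior Literature

Our main contribution is a logarithmic lower bound that holds for **all learners**. Logarithms are familiar in last-iterate bounds for fixed objectives [7], [8]. They are necessary for particular recursions [9], and their size for those recursions is now known sharply [10]–[12]. In that literature, however, the logarithm can be removed by changing the algorithm: by averaging [1], by redesigning the step-sizes [10], [12], [13], or by probing at an averaged point [14]. Under drift, we find that the data do not carry enough information for any such remedy.

A second contribution is the exact leading constant. Random-walk models are standard in adaptive filtering [2], and Vlaski, Rizk and Sayed [3] bound the mean-square deviation of general learners under them. Cutler, Drusvyatskiy and Harchaoui [4] bound the excess risk of averaged proximal iterates for drifting smooth losses with a known regularizer. Lower bounds on dynamic regret, such as [5], [6], concern time averages, on which our logarithm does not appear. The *order* of our upper bound follows from known last-iterate arguments once the drift is treated as noise. What is new is that this bound, with the right constant, is optimal among all learners.

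A third contribution is the worst-case tracking performance of the smoother of [1], up to constant factors, for every tuning allowed there.

Several tools are borrowed. The upper bound adapts the moving reference point of Zamani and Glineur [10] and the classical proof of Jung's theorem. The lower bounds use the maximum function of Nemirovski and Yudin [15], random concealment in high dimension as in [16], and Bernoulli masking of gradients as in [17]. The main drift is a zero-mean version of the harmonic filling strategy for cup games, which go back to [18].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $x(m)$ is the $m$-th entry of $x$, and $\max x$ is its largest entry. We write $e_m$ for basis vectors, $\mathbb 1_S$ for the indicator vector of a set $S$, and $[n]=\{1,\dots,n\}$.

## II. Problem Formulation

### A. Drifting Risks and Learners

Let $J:\mathbb R^M\to\mathbb R$ be convex with minimum value $J(0)=0$, and fix a measurable choice $g(x)\in\partial J(x)$. The excess risk of a point $w$ at time $i$ is $J(w-w_i^\star)$, where

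$$w_i^\star=w_{i-1}^\star+q_i,\qquad \mathbb E\|w_0^\star\|^2<\infty .$$

The risk thus moves without changing shape. Our lower bounds carry over to any drift model that contains this one.

The data at time $i$ define a random map $\widehat g_i(\cdot)$, with gradient noise

$$s_i(y)=\widehat g_i(y)-g(y-w^\star_{i-1}).$$

The targets and these maps are adapted to a filtration $\{\mathcal F_i\}$. We call the whole collection an *environment*. It does not react to the learner.

A *learner* is told $M$, $J$, $g$ and all the constants of Section III. At time $i$ it selects a probe $y_i$, receives $\widehat g_i(y_i)$, and announces an estimate $w_i$. Its choices are arbitrary measurable functions of the replies received so far and of an independent random seed. Its learning curve is

$$\mathrm{ER}(i)=\mathbb E\,J(w_i-w_i^\star).$$

### B. Stochastic Sub-Gradient Algorithm

The raw and smoothed learners of [1] start from $w_0=0$, probe at $w_{i-1}$, and announce, respectively,

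$$w_i=w_{i-1}-\mu\,\widehat g_i(w_{i-1}), \tag{1}$$

$$\bar w_i=\Big(\sum_{j=0}^i\kappa^{i-j}\Big)^{-1}\sum_{j=0}^i\kappa^{i-j}w_j. \tag{2}$$

### C. Example: Robust Regression

**Example 1.** Suppose we observe $\psi(i)=h_i^{\mathsf T}w^\star_{i-1}+n(i)$. The regressors are i.i.d. with finite fourth moments and $R_h=\mathbb E\,hh^{\mathsf T}>0$. The noise is i.i.d. with zero mean and variance $\sigma_n^2$. Regressors, noise and drift are mutually independent. Penalizing the residual $r=\psi(i)-h_i^{\mathsf T}w$ by $\frac12r^2+\lambda|r|$ gives

$$J(x)=\tfrac12x^{\mathsf T}R_hx+\lambda\,\mathbb E\big(|n-h^{\mathsf T}x|-|n|\big),\qquad \widehat g_i(w)=-h_i(r+\lambda\,\mathrm{sgn}\,r).$$

If the noise is impulsive, so that $\mathbb P(n=0)>0$, the risk has a kink that travels with the target. $\square$

## III. Modeling Conditions

The first three conditions are those of [1].

**Assumption 1 (Gradient noise).** For every $\mathcal F_{i-1}$-measurable $y$,
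$$\mathbb E[s_i(y)\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[\|s_i(y)\|^2\mid\mathcal F_{i-1}]\le\beta^2\|y-w^\star_{i-1}\|^2+\sigma^2 .$$

**Assumption 2 (Strong convexity).** $J$ is $\eta$-strongly convex.

**Assumption 3 (Affine-Lipschitz sub-gradients).** For all $g_1\in\partial J(x_1)$ and $g_2\in\partial J(x_2)$,
$$\|g_1-g_2\|\le c\|x_1-x_2\|+d .$$

In [1], $g_1$ is the selected sub-gradient. The two forms are equivalent, since every sub-gradient is a convex combination of limits of gradients.

**Assumption 4 (Zero-mean drift).** For every $\mathcal F_{i-1}$-measurable $y$,
$$\mathbb E[q_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[\|q_i\|^2\mid\mathcal F_{i-1}]\le\nu^2,\qquad \mathbb E[q_i^{\mathsf T}s_i(y)\mid\mathcal F_{i-1}]=0 .$$

**Example 2.** In Example 1, the absolute-value term has sub-gradients of norm at most $\lambda\|R_h\|^{1/2}$. We may therefore take $\eta=\lambda_{\min}(R_h)$, $c=\|R_h\|$ and $d=2\lambda\|R_h\|^{1/2}$. Splitting the gradient noise into three terms gives $\beta^2=3\,\mathbb E\|hh^{\mathsf T}-R_h\|^2$ and $\sigma^2=3(\sigma_n^2+\lambda^2)\mathrm{Tr}(R_h)$. $\square$

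We fix $c\ge\eta>0$, $d>0$, $\sigma>0$ and $\beta\ge0$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on these five numbers. Put

$$G=d/\sqrt2,\qquad \Gamma=\sqrt{G^2+\sigma^2}.$$

An environment of any finite dimension is *admissible* if it satisfies Assumptions 1–4. Taking suprema over admissible environments, define

$$\mathrm{ER}_{\rm best}(\nu)=\inf_{\rm learner}\ \sup\ \liminf_{i\to\infty}\mathrm{ER}(i),\qquad \mathrm{ER}_{\rm peak}(\nu)=\inf_{\rm learner}\ \sup\ \limsup_{i\to\infty}\mathrm{ER}(i).$$

The first is the steady-state pocket criterion. The second is the level on which a user can rely at every late instant.

## IV. Performance Analysis

### A. A Useful Bound

Assumption 3 gives $\|g(x)\|\le d+c\|x\|$. To obtain sharp constants, we measure sub-gradients from a better center than the origin.

**Lemma 1 (Center of the sub-gradients).** *There is a vector $z$ with $\|z\|\le G$ such that $\|g'-z\|\le G+\sqrt2\,c\|x\|$ for all $x$ and all $g'\in\partial J(x)$.*

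*Proof.* Take finitely many $g_k\in\partial J(x_k)$ and set $r_k=G+\sqrt2c\|x_k\|$. Assumption 3 gives $\|g_k-g_l\|\le(r_k+r_l)/\sqrt2$, and hence $\|g_k-g_l\|^2\le r_k^2+r_l^2$.

Let $z$ minimize $\max_k(\|g_k-z\|^2-r_k^2)$. By optimality, $z=\sum_k\lambda_kg_k$ for a probability vector $\lambda$ supported on the maximizing indices. The minimum value is therefore

$$\sum_k\lambda_k\big(\|g_k-z\|^2-r_k^2\big)=\tfrac12\sum_{k,l}\lambda_k\lambda_l\|g_k-g_l\|^2-\sum_k\lambda_kr_k^2\le0 .$$

So any finitely many of the closed balls with centers $g'$ and radii $G+\sqrt2c\|x\|$ intersect. By compactness, they all do. Taking $x=0$ and $g'=0$ gives $\|z\|\le G$. $\blacksquare$

### B. Stability and Tracking

We use the step-size condition of [1],

$$0<\mu<\frac{\eta}{2c^2+\beta^2}, \tag{3}$$

which implies $\mu\eta<1/2$. Define

$$P=\frac{\mu^2(2d^2+\sigma^2)+\nu^2}{\mu\eta},\qquad V=\mu^2\Big[\big(G+c\sqrt{2P}\big)^2+\beta^2P+\sigma^2\Big]+\nu^2 .$$

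**Theorem 1 (Raw iterate).** *Under (3), recursion (1) satisfies, in every admissible environment,*

$$\limsup_{L\to\infty}\frac1L\sum_{i<L}\mathrm{ER}(i)\le\frac{V}{2\mu},\qquad \limsup_{i\to\infty}\mathrm{ER}(i)\le\frac{V}{4\mu}\Big(\ln\frac1{\mu\eta}+16\Big). \tag{4}$$

*For $\mu=\nu/\Gamma$ and $\nu\to0$, we have $V/(2\mu)=\Gamma\nu\,(1+O(\sqrt\nu))$.*

*Proof.* The error $x_i=w_i-w_i^\star$ obeys

$$x_i=x_{i-1}-\mu g(x_{i-1})-\big(\mu s_i(w_{i-1})+q_i\big). \tag{5}$$

The last term has conditional mean zero and conditional second moment at most $\mu^2(\beta^2\|x_{i-1}\|^2+\sigma^2)+\nu^2$. Using $g(x)^{\mathsf T}x\ge\eta\|x\|^2$, $\|g(x)\|^2\le2c^2\|x\|^2+2d^2$ and (3), we get

$$\mathbb E\|x_i\|^2\le(1-\mu\eta)\,\mathbb E\|x_{i-1}\|^2+\mu\eta P .$$

Hence $\limsup\mathbb E\|x_i\|^2\le P$, and the numbers

$$V_k=\mu^2\,\mathbb E\big[(G+\sqrt2c\|x_k\|)^2+\beta^2\|x_k\|^2+\sigma^2\big]+\nu^2$$

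satisfy $\limsup V_k\le V$.

Let $y$ be $\mathcal F_k$-measurable and square integrable. The conditional mean of $x_{k+1}-y+\mu z$ is $x_k-y-\mu(g(x_k)-z)$. Expanding the square and applying convexity and Lemma 1 gives

$$2\mu\,\mathbb E[J(x_k)-J(y)]\le\mathbb E\big[\|x_k-y\|^2+2\mu z^{\mathsf T}(x_k-y)\big]-\mathbb E\|x_{k+1}-y+\mu z\|^2+V_k. \tag{6}$$

For $y=0$, the first term on the right is at most $\mathbb E\|x_k+\mu z\|^2$. Summing over $k$ proves the first bound in (4).

For the second bound, let $N=\lfloor1/(\mu\eta)\rfloor$, $L>N$ and $y_{L-N-1}=0$. For $j=N,\dots,1$ and $k=L-j$, put

$$\lambda=\frac{2j}{2j+1},\qquad y_k=\lambda y_{k-1}+(1-\lambda)x_k .$$

For $L-N\le k\le L$, write $u_k=x_k-y_{k-1}$ and $D_k=\mathbb E\|u_k+\mu z\|^2$. For $k<L$ we have $x_k-y_k=\lambda u_k$, and

$$\lambda^2\|u_k\|^2+2\lambda\mu z^{\mathsf T}u_k=\frac{j}{j+1}\Big(\|u_k+\mu z\|^2-\|(1-\lambda)u_k-\mu z\|^2\Big).$$

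Convexity also gives $2j\,[J(y_k)-J(y_{k-1})]\le J(x_k)-J(y_k)$. Therefore (6) with $y=y_k$ yields

$$2\mu\,\mathbb E[J(y_k)-J(y_{k-1})]\le\frac{D_k}{2j+2}-\frac{D_{k+1}}{2j}+\frac{V_k}{2j}. \tag{7}$$

At time $L$, write $g=g(x_L)$. Then

$$2\mu[J(x_L)-J(y_{L-1})]\le2\mu g^{\mathsf T}u_L\le\tfrac12\|u_L+\mu z\|^2+2\mu^2g^{\mathsf T}(g-z).$$

Since $\|g\|\le\sqrt2\,(G+\sqrt2c\|x_L\|)$, Lemma 1 shows that the last term has mean at most $3V_L$. Adding this inequality to the sum of (7) over $j$ gives

$$2\mu\,\mathbb E J(x_L)\le\frac{D_{L-N}}{2N+2}+\sum_{j=1}^N\frac{V_{L-j}}{2j}+3V_L .$$

Because $\mu\eta P\le4V$ and $\mu^2G^2\le V$, we have $\limsup D_{L-N}\le2P+2\mu^2G^2\le9V/(\mu\eta)$. The right side thus has upper limit at most $V(\frac92+\frac12(1+\ln N)+3)$, which proves (4).

Finally, $\mu=\nu/\Gamma$ gives $P=O(\nu)$ and $V=2\nu^2(1+O(\sqrt\nu))$. $\blacksquare$

### C. A Family of Hard Environments

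We now build environments in which the risk is essentially the largest entry of the error. The target moves along a few secret coordinates, and each reply exposes at most one of them. Any coordinate that remains unexposed contributes its full displacement to the risk.

Throughout, $\nu$ is sufficiently small. Set

$$\epsilon=\frac1{\ln(1/\nu)},\quad T=\Big\lfloor\frac{\epsilon^2}{\nu}\Big\rfloor,\quad K=\lceil\epsilon^{-3}\rceil,\quad B=\nu\sqrt{T/\epsilon},\quad p=\frac{G^2}{\Gamma^2-\epsilon}.$$

For an integer $n\ge K$, chosen later, set

$$\delta=\frac{\epsilon\nu}{n^2},\qquad\tau=\frac\delta8,\qquad M=n+\Big\lceil\frac{nT}{\epsilon\tau^2}\Big\rceil .$$

Then $p\to G^2/\Gamma^2\in(0,1)$, $B\to0$, and

$$\delta\le B,\qquad B^2T/\epsilon\le\epsilon^2,\qquad 2K\tau T\le\epsilon. \tag{8}$$

*The risk.* With $\gamma$ uniform on $[B,2B]$, let

$$J(x)=G\,\mathbb E_\gamma\max\{\max x,\ \gamma\|x\|\}+\frac\eta2\|x\|^2. \tag{9}$$

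The sub-gradients of the expectation lie in the convex hull of the basis vectors and the ball of radius $2B$ about the origin. This set has diameter $\sqrt2$, so Assumptions 2 and 3 hold.

Let $m(x)$ be the first index at which $x$ attains its maximum. We select

$$g(x)=G\phi(x)e_{m(x)}+Gv(x)+\eta x,$$

where

$$\phi(x)=\mathbb P_\gamma(\gamma\|x\|<\max x),\qquad v(x)=\mathbb E_\gamma\big[\gamma\,\mathbb I\{\gamma\|x\|\ge\max x\}\big]\frac{x}{\|x\|},\qquad v(0)=0 .$$

Note that $\|v(x)\|\le2B$.

*The drift.* Start from $w_0^\star=0$ and divide time into epochs of $T$ steps, each with fresh independent randomness. Within an epoch we count time by $t=0,\dots,T$, and $a$ denotes the target at $t=0$.

Call the elements of $[n]$ *slots*. Draw a uniformly random injection $\pi:[n]\to[M]$, and call $\pi(k)$ the *label* of slot $k$. Independently, draw a martingale $\theta_0=0,\theta_1,\dots,\theta_T\in\mathbb R^n$ whose increments have conditional second moment at most $\nu^2$. We call $\theta_t(k)$ the *height* of slot $k$. The target is

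$$w_t^\star=a-\Pi\theta_t,\qquad\Pi\theta=\sum_k\theta(k)e_{\pi(k)} .$$

The first step always serves to break ties:

$$\theta_1(k)=\chi k\delta,\qquad \chi=\begin{cases}1&\text{with probability }1-\epsilon,\\-(1-\epsilon)/\epsilon&\text{with probability }\epsilon.\end{cases}$$

It has mean zero and norm at most $\nu$. The later steps are specified in Section IV-D.

*The data.* At each step draw, independently of everything else, $b_t\sim\mathrm{Bernoulli}(p)$, $b_t'\sim\mathrm{Bernoulli}(\epsilon/T)$ and $\xi_t$ uniform on $[0,1)$. For $\phi\in[0,1]$, the rounded value $[\phi]_t=\lfloor K\phi+\xi_t\rfloor/K$ lies in $[0,1]$. It has mean $\phi$ and variance at most $1/(4K^2)$.

For a probe $y$, put $x=y-w^\star_{t-1}$. If $\|\theta_{t-1}\|>B$, the reply is $g(x)$. Otherwise it is

$$\widehat g_t(y)=\frac{Gb_t}{p}[\phi(x)]_t\,e_{m(x)}+\eta(y-a)+\frac{Tb_t'}{\epsilon}\big(Gv(x)+\eta\Pi\theta_{t-1}\big). \tag{10}$$

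Let $\mathcal F_i$ be generated by all labels, together with the drift variables and data up to time $i$. The reply (10) is conditionally unbiased. By (8), its conditional variance is at most

$$G^2\Big(\frac1p-1\Big)+\frac{G^2}{4K^2}+(2G+\eta)^2\epsilon^2=\sigma^2-\epsilon+O(\epsilon^2)\le\sigma^2 .$$

The new data and the new drift step are conditionally independent. Hence the environment is admissible, even for $\beta=0$. It remains admissible if the labels are frozen at any fixed values.

The next definition keeps track of the slots that the learner cannot have located. A *hiding sequence* is a chain $[n]=H_0\supseteq H_1\supseteq\dots\supseteq H_T$, determined by the variables that generate $\theta$ and by $b_1,\dots,b_T$, with the following property on $\{\chi=1\}$:

> **(H)** If $t\ge2$, $b_t=1$ and $k\in H_t$, then some $k'\in H_{t-1}$ has $\theta_{t-1}(k')\ge\theta_{t-1}(k)+\delta$.

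The sets are used only in the analysis and may depend on the future of the epoch.

**Lemma 2 (Concealment).** *Fix a hiding sequence, a learner, an epoch and $t\in[T]$. With probability at least $1-6\epsilon$, we have $\chi=1$ and*

$$J(w_t-w_t^\star)\ge G\,(\theta_t(k)-\delta)\qquad\text{for all }k\in H_t .$$

The proof is given in the Appendix.

### D. Limits for All Learners

By Lemma 2, it suffices to design a zero-mean drift that lifts some slot high while keeping it hidden. We lift a pool of slots together and pay for each lift by dropping one member at random. As the pool shrinks, the same variance buys a larger lift, and the lifts add up to a harmonic sum.

**Theorem 2 (Lower bounds).** *For all sufficiently small $\nu$, the following statements hold with admissible environments whose dimension is polynomial in $1/\nu$.*

*(a) There is one environment, with $\|q_i\|\le\Gamma\nu/G$ surely, in which every learner satisfies*
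$$\limsup_{i\to\infty}\mathrm{ER}(i)\ge\frac{\Gamma\nu}{2}\Big(\ln\frac1\nu-5\ln\ln\frac1\nu-O(1)\Big).$$

*(b) For every learner there is an environment with independent steps $q_i$ in which*
$$\limsup_{i\to\infty}\mathrm{ER}(i)\ge\Big(\frac1{2\sqrt{\mathrm e}}-o(1)\Big)\Gamma\nu\ln\frac1\nu .$$

*(c) There is one environment in which every learner satisfies $\liminf_i\mathrm{ER}(i)\ge(1-o(1))\Gamma\nu$.*

*The error terms do not depend on the learner.*

*Proof of (a).* Put $\Delta=\nu/\sqrt p$, $n_t=K+\lceil(2p+\epsilon)(T-t)\rceil$ and $n=n_1$. Begin with the pool $S_1=[n]$. For $t\ge2$, draw an independent $f_t\sim\mathrm{Bernoulli}(p)$. If $f_t=1$ and the pool is nonempty, choose $k_t$ uniformly in $S_{t-1}$, set

$$\theta_t=\theta_{t-1}+\Delta\Big(\frac{\mathbb 1_{S_{t-1}}}{|S_{t-1}|}-e_{k_t}\Big),$$

and expel $k_t$ from the pool. Otherwise set $\theta_t=\theta_{t-1}$. In either case, if more than $n_t$ slots remain, keep only the $n_t$ lowest-numbered ones. The resulting pool is $S_t$.

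These increments have conditional mean zero, norm at most $\Delta\le\Gamma\nu/G$, and conditional second moment at most $p\Delta^2=\nu^2$. On $\{\chi=1\}$,

$$\theta_t(k)=k\delta+\Delta\sum_{s=2}^t\frac{f_s}{|S_{s-1}|}\qquad\text{for }k\in S_t. \tag{11}$$

Let $H_1=[n]$. To obtain $H_t$, delete the highest-numbered element of $H_{t-1}$, if there is one, when $b_t=1$. Then intersect with $S_t$. Property (H) follows from (11).

By induction, $H_t$ is an initial segment of $S_t$. Consequently $|H_t|\ge\min\{|H_{t-1}|-b_t-f_t,\ n_t\}$, and so

$$|H_T|\ge\min_{1\le s\le T}\Big[n_s-\sum_{t=s+1}^T(b_t+f_t)\Big].$$

If $H_T$ is empty, one of the sums $Z_s=\sum_{t>s}(b_t+f_t-2p-\epsilon)$ must be at least $K$. By Hoeffding's lemma, $\exp(4\epsilon Z_s)$ is a supermartingale as $s$ decreases from $T$. The maximal inequality gives $\mathbb P(H_T=\emptyset)\le\exp(-4\epsilon K)\le\epsilon$.

Now put

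$$X=\sum_{t=2}^T\frac{f_t}{n_{t-1}},\qquad\Lambda=\sum_{t=1}^{T-1}\frac1{n_t}\ge\frac{\ln(T/K)-O(1)}{2p+\epsilon}.$$

Lemma 2, (11) and $|S_t|\le n_t$ show that $J(w_T-w_T^\star)\ge G\Delta X$ with probability at least $1-7\epsilon$. Since $0\le X\le\Lambda$ and $\mathbb EX=p\Lambda$, the mean excess risk at the end of every epoch is at least

$$G\Delta(p-7\epsilon)\Lambda\ge\frac{\Gamma\nu}{2}\big(1-O(\epsilon)\big)\big(\ln(T/K)-O(1)\big). \tag{12}$$

Here we used $G\Delta=\nu\sqrt{\Gamma^2-\epsilon}$. The claim follows from $\ln(T/K)=\ln(1/\nu)-5\ln\ln(1/\nu)+o(1)$ and $\epsilon\ln(T/K)\le1$.

*Proof of (b).* The drift may no longer depend on which slots were dropped, so we give each slot its own schedule. Put

$$R_t=K+T-t,\quad\rho=(p+\epsilon)\exp\Big(\frac{2K+1}{2K-1}\Big),\quad A=\frac{\nu}{2\sqrt\rho},\quad n=\lceil\rho R_1\rceil .$$

At step $t\ge2$, each slot $k\le\rho R_t$ is *struck*, independently of everything else, with probability

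$$h_{t,k}=\frac1{2R_t}\sqrt{\frac{k}{\rho R_t}}\le\frac1{2K}.$$

Its height changes by $(A/R_t)\big(1-\mathbb I\{\text{struck}\}/h_{t,k}\big)$. Slots with $k>\rho R_t$ do not move. The steps are independent and centered, with second moment at most

$$\frac{A^2}{R_t^2}\sum_{k\le\rho R_t}\frac1{h_{t,k}}\le4\rho A^2=\nu^2 .$$

For a given slot $k$, let $R_*=\max\{K,\lceil k/\rho\rceil\}$. Its strike probabilities sum to at most

$$\tfrac12\sqrt{R_*}\sum_{R\ge R_*}R^{-3/2}\le1+\frac1{2K}.$$

Since $\ln(1-h)\ge-h/(1-h)$, the slot is never struck with probability at least $(p+\epsilon)/\rho$.

Let $I_t$ be the set of slots $k\le\rho R_t$ that are never struck during the epoch. On $\{\chi=1\}$, each $k\in I_t$ has height $\theta_t(k)=k\delta+A\sum_{s=2}^t1/R_s$. Let $H_1=I_1$, and define $H_t$ as in (a) with $I_t$ in place of $S_t$. Then (H) holds, and

$$|H_T|\ge\min_{1\le s\le T}\Big[|I_s|-\sum_{t>s}b_t\Big].$$

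The $s$-th bracket is a sum of at most $(\rho+1)R_s$ independent variables, each with range one. Its mean is at least $\epsilon R_s+pK-1\ge\epsilon R_s$. Hoeffding's inequality gives

$$\mathbb P(H_T=\emptyset)\le\sum_{R\ge K}\exp\Big(-\frac{2\epsilon^2R}{\rho+1}\Big)\le\epsilon .$$

By Lemma 2, with probability at least $1-7\epsilon$ the excess risk at the end of an epoch is at least

$$\ell=GA\ln(T/K)=\frac{1+o(1)}{2\sqrt{\mathrm e}}\,\Gamma\nu\ln\frac1\nu .$$

It remains to freeze the labels, which are shared by the steps of an epoch. Let $Q_j\in[0,1]$ be the conditional probability that the excess risk at the end of epoch $j$ is at least $\ell$, given the labels of all epochs. The reverse Fatou lemma gives $\mathbb E\limsup_jQ_j\ge1-7\epsilon$. Some fixed sequence of labels therefore has $\limsup_jQ_j\ge1-7\epsilon$. With these labels the $q_i$ are independent, and $\limsup_i\mathrm{ER}(i)\ge(1-7\epsilon)\ell$.

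*Proof of (c).* Take $n=KT$, split the slots into groups $C_1,\dots,C_T$ of size $K$, and let $\Delta=\nu/\sqrt{p+\epsilon}$. For $t\ge2$, independently draw $f_t\sim\mathrm{Bernoulli}(p+\epsilon)$ and $k_t$ uniform in $C_t$. Set

$$\theta_t=\theta_{t-1}+f_t\,\Delta\big(e_{k_t}-\mathbb 1_{C_t}/K\big).$$

These steps are centered and have second moment at most $\nu^2$.

On $\{\chi=1\}$, the height of slot $k$ is $k\delta$ plus an integer multiple of $\Delta/K$. Since $\Delta/K\ge n\delta$, any two heights differ by at least $\delta$. We thus obtain a hiding sequence by starting from $H_1=[n]$ and, whenever $b_t=1$, deleting the slot of $H_{t-1}$ on which $\theta_{t-1}$ is largest.

For $t>K$, Chebyshev's inequality gives $\sum_{s=2}^t(f_s-b_s)>0$ with probability at least $1-\epsilon$. On that event, more slots have been raised than deleted, so a raised slot remains in $H_t$. By Lemma 2, the mean excess risk at step $t$ is at least

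$$(1-7\epsilon)\,G\Delta\,(1-1/K)=(1-O(\epsilon))\,\Gamma\nu .$$

Finally, precede the first epoch by an idle period with no drift and exact replies. Let its length be uniform on $\{0,\dots,T-1\}$, independent of everything else, and $\mathcal F_0$-measurable. Every time $i\ge T$ then falls at a step $t>K$ with probability $1-K/T\to1$. Conditioning on the idle length proves (c). $\blacksquare$

Combining Theorems 1 and 2 answers our question.

**Corollary 1 (Performance limits).** *As $\nu\to0$,*

$$\boxed{\ \mathrm{ER}_{\rm best}(\nu)=(1+o(1))\,\Gamma\nu,\qquad \mathrm{ER}_{\rm peak}(\nu)=\frac{\Gamma\nu}{2}\ln\frac1\nu+O\Big(\nu\ln\ln\frac1\nu\Big).\ }$$

*Recursion (1) with $\mu=\nu/\Gamma$ attains both expressions. If only drifts with independent steps are allowed, the peak limit is still $\Theta(\nu\ln(1/\nu))$.*

**Remark #1 (The role of the kink).** If $d=0$, then $J(x)\le\frac c2\|x\|^2$. The peaks of (1) with $\mu=\nu/\sigma$ are then at most $cP/2=O(\nu)$. For every fixed $d>0$, however small, the coefficient of $\nu\ln(1/\nu)$ exceeds $\sigma/2$.

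**Remark #2 (Bounded noise).** The last term of (10) is rare and large, but heavy tails are not the cause of the logarithm. The derivation of (12) is unchanged if we take $T=\lfloor\epsilon\nu^{-2/3}\rfloor$, because (8) still holds. Then $BT/\epsilon\le1$, so the gradient noise is bounded by a constant independent of $\nu$. The lower bound becomes $(\frac13-o(1))\Gamma\nu\ln(1/\nu)$.

### E. Exponential Smoothing

Corollary 2 of [1] states the following. Suppose there is no drift, Assumptions 1–3 and (3) hold, and

$$\alpha:=1-\mu\eta+\mu^2(2c^2+\beta^2)\le\kappa<1. \tag{13}$$

Then the mean excess risk of (2) has upper limit at most $\mu(2d^2+\sigma^2)/2$.

Let $\mathrm{ER}_{\rm sm}$ be the supremum of that upper limit over all admissible drifting environments. Write $W=1/(1-\kappa)$ for the window length. Condition (13) forces $W\ge1/(\mu\eta)>2$.

**Theorem 3 (Smoothed iterate).** *Uniformly over $\nu>0$ and all $(\mu,\kappa)$ satisfying (3) and (13),*

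$$\mathrm{ER}_{\rm sm}=\Theta\big(\mu+\nu\sqrt W+\nu^2W\big).$$

*As $\nu\to0$, its infimum over these tunings is $\Theta(\nu^{2/3})$.*

*Proof.* Write $\bar w_i-w_i^\star=\bar x_i+\zeta_i$, where $\bar x_i$ is the average (2) of the errors and the lag is

$$\zeta_i=-\sum_{j=1}^i\frac{\kappa^{i-j+1}-\kappa^{i+1}}{1-\kappa^{i+1}}\,q_j .$$

We have $\mathbb E\|\zeta_i\|^2\le\nu^2\kappa^2/(1-\kappa^2)$, with equality in the limit when every step has variance $\nu^2$. This value lies between $\nu^2W/6$ and $\nu^2W/2$.

Recursion (5) is a drift-free sub-gradient recursion with noise $s_i+q_i/\mu$. The quoted result therefore gives

$$\limsup_i\mathbb EJ(\bar x_i)\le U:=\tfrac12\big(\mu(2d^2+\sigma^2)+\nu^2/\mu\big)=O(\mu+\nu^2W).$$

The upper bound now follows from

$$J(\bar x+\zeta)\le J(\bar x)+(d+c\|\bar x\|+c\|\zeta\|)\|\zeta\|\le2J(\bar x)+d\|\zeta\|+\Big(c+\frac{c^2}{2\eta}\Big)\|\zeta\|^2 .$$

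For the lower bound we use three scalar environments with exact replies and $w_0^\star=0$.

1. Take no drift, $J(x)=\frac\eta2x^2+\frac d2\max\{-x,(1-\mu\eta)x\}$ and $g(0)=-d/2$. The iterates alternate between $0$ and $\mu d/2$. At odd times $\bar w_i\ge\mu d/4$, so $\mathrm{ER}_{\rm sm}\ge\mu d^2/16$.

2. Take $J(x)=\frac\eta2x^2$ and i.i.d. Gaussian steps of variance $\nu^2$. Each $q_j$ has a nonpositive coefficient in both $\bar x_i$ and $\zeta_i$. Hence $\mathbb E(\bar x_i+\zeta_i)^2\ge\mathbb E\zeta_i^2$, and $\mathrm{ER}_{\rm sm}\ge\eta\nu^2W/12$.

3. Take the same drift and $J(x)=\frac\eta2x^2+\frac d2|x|$. Then $J(\bar x_i+\zeta_i)\ge\frac d2|\zeta_i|-J(\bar x_i)$. Since $\zeta_i$ is Gaussian, $\mathrm{ER}_{\rm sm}+U\ge d\nu\sqrt W/7$.

The first two cases imply $U=O(\mathrm{ER}_{\rm sm})$, and the third then supplies the remaining term.

Finally, $\mu+\nu\sqrt W\ge\mu+\nu/\sqrt{\mu\eta}$, which is at least a constant times $\nu^{2/3}$. The choice $\mu=\nu^{2/3}$, $\kappa=\alpha$ attains this order. $\blacksquare$

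### F. Interpretation of Results

1. Without drift, smoothing turns the pocket guarantee into a guarantee at all late instants. With drift, the two limits differ by a factor asymptotic to $\frac12\ln(1/\nu)$, and no learner can close the gap.

2. The plain recursion (1) with $\mu=\nu/\sqrt{\sigma^2+d^2/2}$ is minimax optimal to leading order for both criteria. Momentum, adaptive step-sizes and knowledge of $J$ cannot improve either constant. Smoothing with a window in the range (13) loses a power of $\nu$.

3. These are worst-case statements. The hard environments are high-dimensional, and their statistics vary within each epoch. In any environment where the learning curve of (1) with $\mu=\nu/\Gamma$ converges, Theorem 1 bounds its limit by $(1+o(1))\Gamma\nu$. We have not determined the peak limit in a fixed dimension. For independent steps, we have only placed the coefficient of $\Gamma\nu\ln(1/\nu)$ between $1/(2\sqrt{\mathrm e})$ and $1/2$.

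## Appendix: Proof of Lemma 2

Doob's inequality gives $\mathbb P(\max_s\|\theta_s\|>B)\le T\nu^2/B^2=\epsilon$. Outside an event of probability $2\epsilon$, we thus have $\chi=1$ and $\|\theta_s\|\le B$ for all $s$.

Condition on such a realization of the variables that generate $\theta$. Condition also on $b_1,\dots,b_T$, on the learner's seed, and on everything drawn before the epoch. Then $a$, the $\theta_s$ and the $H_s$ are fixed, while $\pi$, the $\xi_s$ and the $b'_s$ keep their original joint law. For $H\subseteq[n]$, write

$$\Pi^{H}\theta=\sum_{k\notin H}\theta(k)e_{\pi(k)} .$$

*Step 1: A mock run.* We run the learner on replies that do not involve the hidden labels. If its probe at step $s$ is $y_s$, define

$$x=y_s-a+\Pi\theta_{s-1},\qquad u=y_s-a+\Pi^{H_{s-1}}\theta_{s-1},\qquad u'=y_s-a+\Pi^{H_s}\theta_{s-1},$$

$$r^2=\|u\|^2+\sum_{k\in H_{s-1}}\theta_{s-1}(k)^2,\qquad\phi^\circ=\mathbb P_\gamma(\gamma r<\max u').$$

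The mock reply is

$$\frac{Gb_s}{p}[\phi^\circ]_s\,e_{m(u')}+\eta(y_s-a). \tag{14}$$

By induction, $y_s$ and $u$ depend only on $\xi_1,\dots,\xi_{s-1}$ and on the labels of slots outside $H_{s-1}$. Given these variables, each remaining label is uniform on a set of at least $M-n$ coordinates. By Markov's inequality, the bound

$$\sum_{k\in H_{s-1}}u(\pi(k))^2\le\tau^2\|u\|^2 \tag{15}$$

fails with probability at most $n/((M-n)\tau^2)\le\epsilon/T$.

When (15) holds, the Cauchy–Schwarz inequality gives $\big|\|x\|^2-r^2\big|\le\tau r^2$. We then have

$$\frac r{1+\tau}\le\|x\|\le(1+\tau)r,\qquad|x(\pi(k))-\theta_{s-1}(k)|\le\tau r\quad\text{for }k\in H_{s-1}. \tag{16}$$

*Step 2: The mock replies are almost always the true ones.* Suppose that $b_s'=0$ and (15) holds. If $b_s=0$, the replies (10) and (14) coincide. So let $b_s=1$.

We claim that no coordinate $\pi(k)$ with $k\in H_s$ can be a maximal entry of $u'$ or of $x$ with value above $Br/2$. For $u'$, this holds because $u'(\pi(k))=u(\pi(k))\le\tau r\le Br/4$.

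For $x$, suppose that $x(\pi(k))>Br/2$. Then (16) gives

$$Br/4<\theta_{s-1}(k)\le B .$$

It follows that $s\ge2$ and $r<4$, so $\tau r<\delta/2$. By (16), the slot $k'$ provided by (H) has $x(\pi(k'))>x(\pi(k))$. This proves the claim.

The vectors $x$ and $u'$ agree outside $\pi(H_s)$, so only two cases remain.

- Both maxima are at most $Br/2$. Then $\phi(x)=\phi^\circ=0$, and the replies coincide.
- The maxima have a common value $Y>Br/2$, and $m(x)=m(u')$. Here $r>0$, since $r=0$ forces $x=u'=0$. By (16), the thresholds $Y/r$ and $Y/\|x\|$ are within a factor $1+\tau$ of each other. As $\gamma$ is uniform on $[B,2B]$, we get $|\phi(x)-\phi^\circ|\le2\tau$.

In the second case the rounded values differ with probability at most $2K\tau$, because $\xi_s$ is independent of $\pi$ and of $\xi_1,\dots,\xi_{s-1}$.

We now sum over $s$ the probabilities of $b_s'=1$, of a failure of (15), and of a rounding mismatch. By (8), the total is at most $3\epsilon$. Outside these events, every mock reply equals the true reply to the same probe, so the two runs are identical.

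*Step 3: The estimate.* The mock estimate $w_t$ depends only on $\xi_1,\dots,\xi_t$ and on the labels of slots outside $H_t$. Define $x$, $u$ and $r$ as in Step 1, with $(w_t,\theta_t,H_t)$ in place of $(y_s,\theta_{s-1},H_{s-1})$. Then $x=w_t-w_t^\star$, and the corresponding form of (16) fails with probability at most $\epsilon$.

Suppose it holds, and let $k\in H_t$. If $r\ge4$, then (9) gives

$$J(x)\ge GB\|x\|\ge GB\ge G\,\theta_t(k).$$

If $r<4$, then

$$J(x)\ge G\,x(\pi(k))\ge G\,(\theta_t(k)-\delta).$$

The excluded events have total probability at most $2\epsilon+3\epsilon+\epsilon=6\epsilon$. $\blacksquare$
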